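# On the inverse Ackermann factor in Randomized Incremental Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of a randomized incremental construction (*RIC*) is usually bounded by adding up, stage by stage, the worst expected size of the structure built so far. For line segments this size often carries an inverse Ackermann factor, since one face, or the zone of one segment, can have size $\Theta(n\alpha(n))$. We ask whether a single input can make an *RIC* pay this factor repeatedly, and show in two senses that it cannot.

For $n$ segments in general position with $m$ crossings, the zones of the trapezoidal map that exceed a suitable constant times $n$ have *total* size $O(n\alpha(n))$. The squares of all zone sizes sum to $O(n^2+mn)$. Our main result is that, in a random sample, the face containing a given point has linear expected size at all but a vanishing fraction of the scales of the sample size. Consequently an *RIC* computes a single face in optimal $O(n\log n)$ expected time, which improves the $O(n\alpha(n)\log n)$ bound of Chazelle, Edelsbrunner, Guibas, Sharir and Snoeyink. For $x$-monotone arcs in general position that cross pairwise at most $s=O(1)$ times, with constant-time primitives, the bound improves from $O(\lambda_{s+2}(n)\log n)$ to $O(\lambda_{s+1}(n)\log n)$. The proof rests on a new bound for the size of a face in terms of the domination number of the intersection graph.

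## 1 Introduction

In the framework of Clarkson and Shor [8], a geometric structure is built by inserting its objects in random order. Figure 1 shows the instance that we study. The input is a set $S$ of $n$ segments or arcs and a point $o$. For $R\subseteq S$, draw vertical walls up and down from every endpoint and crossing until they hit an arc. This gives the *trapezoidal map* of $R$. Let $H(R)$ be the set of its trapezoids that lie in the face of the arrangement containing $o$.

> **Procedure** Face$(S,o)$
> 1. Choose a random order $x_1,\dots,x_n$ of $S$, and write $S_k=\{x_1,\dots,x_k\}$.
> 2. For $k=1$ to $n$, update the trapezoids crossed by $x_k$ and discard those cut off from $o$, obtaining $H(S_k)$.
> 3. Return $H(S_n)$.
>
> *Figure 1: Incremental construction of a single face.*

With $f_k=\mathbb E|H(S_k)|$, the expected cost is $O(n\sum_k f_k/k^2)$. A face of $k$ segments has $O(k\alpha(k))$ edges [10, 16], and Wiernik and Sharir [17] showed that this is tight. This leads to the $O(n\alpha(n)\log n)$ expected time of Chazelle et al. [6], and of the lazy variant of de Berg, Dobrindt and Schwarzkopf [5]. For arcs that cross pairwise at most $s$ times, the bound is $O(\lambda_{s+2}(n)\log n)$, where $\lambda_t$ is the Davenport–Schinzel function.

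These are the best bounds known to us for the problem, which is the core of motion planning with two degrees of freedom [10]. Amato, Goodrich and Ramos [3] gave a deterministic $O(n\alpha(n)^2\log n)$ algorithm for segments. For the easier problem of lower envelopes, Hershberger [13] obtained $O(n\log n)$ for segments and $O(\lambda_{s+1}(n)\log n)$ for arcs, by grouping the input according to $x$-ranges.

The same factor appears in Sen's tail estimates for *RIC* [15]. His martingale for segment intersections is controlled by the zones of the segments in the trapezoidal map. The largest zone bounds its increments, and the sum of the squared zone sizes bounds its variance.

In both settings the worst case of one term is known, but the analysis needs a sum of many terms. This suggests a question that does not seem to have been raised: *can one input be bad for many segments at once, or at many stages at once?*

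In this paper we answer both parts negatively, for inputs in general position.

- Only $O(\alpha(n))$ segments can have a zone larger than a suitable constant times $n$ (Theorem 4).
- For segments, any prescribed stage can have $f_k=\Omega(k\alpha(k))$, yet every input has $\sum_k f_k/k^2=O(\log n)$ (Lemma 10 and Theorem 8).
- The procedure of Figure 1 therefore takes $O(n\log n)$ expected time for segments. It takes $O(\lambda_{s+1}(n)\log n)$ for $x$-monotone arcs with fixed $s$ and constant-time primitives (Theorem 9).

**Remark** The algorithm is that of [6], written with a conflict graph in place of a history graph. Our contribution is its analysis. As in [15], we first count *work*, meaning changes to the conflict graph. The Appendix converts work into running time.

### 1.1 Main techniques and organization

Section 2 collects facts about Davenport–Schinzel sequences and face boundaries. Section 3 treats zones, where the factor $\alpha$ can be charged to segment endpoints.

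Section 4 contains the main geometric step. A face of a segment arrangement has linear size if a small set of segments crosses all the other non-isolated ones. Section 5 applies this to random samples. As the sample grows, a segment is at first isolated, and soon afterwards it is crossed even by a small subsample. It is therefore troublesome only during a short range of scales.

The last section discusses tightness. In Sections 3–6, each argument precedes the statement that it proves.

## 2 Basic Tools

Throughout, $S$ is a set of $n\ge2$ bounded $x$-monotone arcs, any two meeting in at most $s$ points, where $s\ge1$ is fixed. Segments have $s=1$. *General position* means the following:

- every common point is a proper crossing of exactly two arcs;
- the point $o$ lies on no arc;
- the endpoints, the crossings and $o$ have distinct $x$-coordinates.

Constants may depend on $s$. We put $L=2+\log^* n$ and take $\alpha\ge1$.

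A *Davenport–Schinzel (DS) sequence of order $t$* has no two equal adjacent entries and no alternation $a\dots b\dots a\dots b\dots$ of length $t+2$. Its maximum length on $n$ symbols is $\lambda_t(n)$. We have $\lambda_2(n)=2n-1$, $\lambda_3(n)=\Theta(n\alpha(n))$, and $\lambda_t(n)=O(nL)$ for every fixed $t$. The lower envelope of $n$ segments has $O(n\alpha(n))$ edges [12, 16].

Put $\beta(n)=\lambda_{s+1}(n)/n$, so that $\beta(n)<2$ for segments. We need two elementary inequalities:

$$\beta(k)\le2\beta(n)\quad(k\le n),\qquad\quad \lambda_t(N)=O\big((1+N/n)^2\lambda_t(n)\big).\tag{1}$$

For the first, concatenate $\lfloor n/k\rfloor$ sequences on disjoint alphabets. For the second, divide the $N$ symbols into $O(1+N/n)$ groups of size at most $n/2$. Restrict the sequence to each pair of groups and collapse repetitions. Every adjacent pair of entries survives in one of these restrictions.

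A DS sequence with few blocks has linear length. This goes back to Hart and Sharir [12] for order three. We use the following case of a bound of Nivasch.

**Theorem 1 (Nivasch [14]).** *Fix $t\ge3$. Suppose a DS sequence of order $t$ on $n$ symbols is a concatenation of $b$ blocks, none containing a repeated symbol. Then its length is $O\big(n+b\,(2+\log^*b)^{t-2}\big)$.*

The size $|F|$ of a face $F$ is its number of edges, where an edge counts twice if $F$ lies on both sides. If the union of the arcs is connected, the boundary of $F$ is one closed *walk*, which we traverse with $F$ on the left.

**Theorem 2 (Guibas, Sharir and Sifrony [10]; see also [16, Chapter 5]).** *Let $F$ be a face of $n$ arcs with connected union. List the edges of its walk from any starting point, and name each by its arc, oriented in the direction of traversal. Each name can be split into at most two symbols, with all occurrences of one preceding those of the other, so that:*

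*(a) the occurrences of each symbol appear in their order along the oriented arc;*

*(b) the resulting sequence $U$, on at most $4n$ symbols, is a DS sequence of order $s+2$.*

A *position* on the walk is an interior point of an edge together with a side facing $F$.

**Lemma 3.** *Let $F$ be a face of a set of arcs with connected union, and let $z\in F$.*

*(a) Any finitely many positions can be joined to $z$ by curves in $F$ that are disjoint within $F$ except at $z$. For every such family of curves, their cyclic order around $z$ is the order of the positions on the walk.*

*(b) If $u_1,u_2,u_3,u_4$ occur in this order on the walk, then every path from $u_1$ to $u_3$ in the union of the arcs meets every such path from $u_2$ to $u_4$.*

**Proof:** On the sphere, $F$ is an open disc whose boundary circle maps onto the walk. This gives (a). For (b), close both paths through $z$ using the curves from (a). The two closed curves cross at $z$, so they meet again, necessarily outside $F$. $\Box$

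## 3 Zones in the trapezoidal map

In this section $S$ consists of segments with $m$ crossings, and $q=1+\lceil m/n\rceil\le n$. The *zone* $T_a$ of a segment $a$ is the set of trapezoids of the full map that touch $a$. The map has $O(n+m)$ trapezoids, each touching at most four segments, so $\sum_a|T_a|=O(n+m)$.

There are $O(n)$ endpoints in all, and $O(n)$ crossings on $a$. Hence $|T_a|\le v_a+O(n)$, where $v_a$ counts the crossings off $a$ that have a wall ending on $a$.

Fix a set $I$ of $r\ge1$ segments. We bound $\sum_{a\in I}v_a$. Crossings that involve a segment of $I$ contribute at most $2rn$. Among the others, it suffices by symmetry to count those whose downward wall ends on a segment of $I$.

Let $\Xi$ be the trapezoidal map of the $r$ *lines* supporting $I$. A small perturbation does not change the map of $S$, so we may assume that the remaining segments are generic with respect to $\Xi$. Cut them into *fragments* at the cell boundaries of $\Xi$. By the zone theorem for lines, each segment yields $O(r)$ fragments. Every crossing that we have to count is a vertex of the lower envelope of the fragments in its cell.

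Call a fragment *short* if it contains an endpoint of its segment, and *long* otherwise. There are at most $2n$ short fragments.

**Long fragments**

In a cell $\tau$, consider the long fragments whose left end is on the floor. They leave through the ceiling or the right wall, so extending them to rightward rays hides no point of $\tau$ from below. The other long fragments enter through the ceiling or the left wall, and can likewise be extended to leftward rays.

An alternation $abab$ on the lower envelope of rightward rays is impossible, because its last three entries would force two crossings. The same holds for leftward rays. The envelopes of these two classes therefore have $O(rn)$ edges, summed over all cells.

**Short fragments**

Colour the segments with $q$ colours so that at most $m/q\le n$ crossings are monochromatic. A random colouring achieves this on average. In each cell, form the lower envelope of the short fragments of each colour. If these $q$ envelopes have $E_\tau$ edges together, then $\sum_\tau E_\tau=O(n)$.

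Their common lower envelope has $O(E_\tau\alpha(q))$ edges. This is immediate if $E_\tau\le q$. Otherwise, draw a vertical line through every $q$-th edge endpoint. Each of the $O(E_\tau/q)$ open slabs meets at most $2q$ edges, and so contributes $O(q\alpha(q))$.

**Combining the envelopes**

Each cell now has three envelopes, and they cross at most three times between consecutive breakpoints. Thus, for an absolute constant $C$,

$$\sum_{a\in I}|T_a|\le C\big(rn+n\alpha(q)\big).$$

Apply this to $I=\{a:|T_a|>2Cn\}$, if that set is nonempty. The term $Crn$ is at most half of the left side, so $\sum_{a\in I}|T_a|\le2Cn\alpha(q)$. Since $\alpha(q)^2=O(q)$,

$$\sum_a|T_a|^2\le2Cn\sum_a|T_a|+\big(2Cn\alpha(q)\big)^2=O(n^2+mn).$$

**Theorem 4.** *Consider $n$ segments in general position with $m$ crossings, and let $q=1+\lceil m/n\rceil$. Any $r$ zones have total size at most $C(rn+n\alpha(q))$. The zones larger than $2Cn$ have total size at most $2Cn\alpha(q)$, so there are at most $\alpha(q)$ of them. Moreover, $\sum_a|T_a|^2=O(n^2+mn)$.*

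### 3.1 Comparison with earlier bounds

The last inequality is stated in [15, Section 5], where it supplies the variance bound. It is derived there from $v_a=O(n)$. That estimate holds for lines but fails for segments: a long segment placed under the envelope of [17] has $v_a=\Omega(n\alpha(n))$. Using the correct bound for each zone separately loses a factor $\alpha(n)$. Theorem 4 shows that the stated inequality is nevertheless true.

Face bounds involving $\alpha(m/n)$ appear in [4]. Merging $q$ structures at a cost of $\alpha(q)$ is also a known device [11].

## 4 Faces and dominating sets

We return to general arcs. Call $D\subseteq S$ *dominating* if every arc outside $D$ either crosses an arc of $D$ or crosses no arc at all. Let $\gamma(S)$ be the least size of such a set. We will bound the size of a face $F$ in terms of $\gamma(S)$.

Suppose first that the union of $S$ is connected. Then there is a dominating set $R$ with connected union and with $r\le3\gamma(S)$ arcs [9]. Indeed, if a dominating set is disconnected, two of its components are within distance three in the intersection graph, and two more arcs suffice to join them.

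Call the arcs of $R$ *red* and the others *blue*. Let $P\supseteq F$ be the face of the red arrangement that contains $F$. By Theorem 2,

$$b:=|P|\le\lambda_{s+2}(4r)=O(rL).$$

Cut each blue arc into *pieces* at its crossings with red arcs. A piece is *visible* if it contains an edge of $F$, in which case its interior lies in $P$. Since $R$ is dominating, every piece has an end on a red arc. For each visible piece, choose one such end as its *root*. The root, together with the side on which the piece leaves it, is a position on the walk of $P$.

Let $N$ be the number of visible pieces, and let $U$ be the sequence that Theorem 2 gives for $F$.

**Counting the visible pieces**

Walk around $P$, starting at a vertex, and write down the blue arc of each root encountered. This gives a sequence $V$ of length $N$. We claim that its alternations have bounded length.

Fix $z\in F$. On each visible piece choose a position of the walk of $F$, and join these positions to $z$ as in Lemma 3(a). The *spoke* of a piece follows the piece from its root to the chosen position, and then continues to $z$. Inside $P$, two spokes can meet only at $z$ or at a crossing of their pieces.

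Consider an alternation of length $h$ in $V$ between arcs $A$ and $B$. At most $s$ pieces of $A$ cross $B$. Omitting them leaves an alternation of length at least $h-2s$ whose spokes are disjoint in $P$ except at $z$. Apply Lemma 3(a) to both $P$ and $F$. The roots on the walk of $P$ and the chosen positions on the walk of $F$ have the same cyclic order, namely that of the spokes around $z$.

The starting point of $U$ breaks the remaining alternation into at most two parts. Each part gives a subsequence of $U$ on at most eight symbols with no equal adjacent entries. Hence

$$h\le t:=2s+2\lambda_{s+2}(8).$$

Now divide $V$ into $b$ blocks, one for each edge of the walk of $P$. A blue arc occurs at most $s$ times in a block. Keep one occurrence per block, and delete at most $b$ further entries to remove repetitions at block boundaries. The result is a DS sequence of order $t$ to which Theorem 1 applies. Therefore $N=O(n+bL^{t-2})$.

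**Lemma 5.** *The number of visible pieces is $N=O(n+rL^{t-1})$, where $t$ depends only on $s$.*

**Counting the edges**

The edges on the walk of $F$ have three types: *red*, *outward* (blue and traversed away from the root of their piece), and *inward* (blue and traversed towards it). Label a red edge by the edge of the walk of $P$ that contains it. Label a blue edge by its piece together with its symbol in $U$. For each type we bound the number of *runs* of equal labels in the subsequence of that type.

By Lemma 3(a), the red edges occur in the same cyclic order on the walks of $F$ and $P$. They form at most $b+1$ runs.

The outward edges use at most $2N$ labels. Suppose two of these labels alternate at positions $u_1,\dots,u_{s+3}$. Two outward labels of one piece cannot alternate, by Theorem 2. So the odd positions lie on a piece $p$ and the even positions on another piece $p'$. By Theorem 2(a), the positions on each piece move away from its root.

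For each $i=1,\dots,s$, Lemma 3(b) shows that the subarcs $[u_i,u_{i+2}]$ and $[u_{i+1},u_{i+3}]$ cross. These $s$ crossings are distinct, because different $i$ give different pairs of subarcs, and the subarcs on one piece have disjoint interiors. Thus $p$ and $p'$ belong to different arcs and have no further common point. In particular, the part of $p$ from its root to $u_1$ avoids $p'$, and the part of $p'$ from its root to $u_2$ avoids $p$.

We can therefore form an oriented simple closed curve $\Gamma$ as follows.

1. Follow $p$ from its root to $u_1$.
2. Take a simple path to $u_2$ within $[u_1,u_3]\cup[u_2,u_4]$.
3. Follow $p'$ back to its root.
4. Return to the root of $p$ by a simple path in the connected red union.

The curve $\Gamma$ passes through $u_1$ outward and through $u_2$ inward. Both positions lie on outward edges, so $F$ is on the left of $\Gamma$ at $u_1$ and on its right at $u_2$. This contradicts the Jordan curve theorem, since $F$ is connected and disjoint from $\Gamma$.

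Hence the outward edges form at most $\lambda_{s+1}(2N)$ runs. Reversing the walk, and exchanging left and right, gives the same bound for the inward edges.

Finally, cut $U$ just before every edge that begins a run of its type. Each resulting interval contains at most one label of each type. It thus involves at most three arcs, and has length at most $\lambda_{s+2}(12)=O(1)$.

**Lemma 6.** $|F|=O\big(\lambda_{s+1}(2N)+b\big)$.

Put $c=2t-2$. Lemmas 5 and 6, inequality (1) and $r\le n$ give

$$|F|=O\Big(\big(1+\tfrac rnL^{t-1}\big)^2\lambda_{s+1}(n)\Big)=O\big(\beta(n)(n+rL^{c})\big).$$

If the union of $S$ is disconnected, treat each component separately. Every edge of $F$ is an edge of the face containing $F$ in the arrangement of its own component. An isolated arc contributes at most two edges, and $\gamma$ is additive over components. Summing with the help of (1), we obtain the following.

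**Theorem 7.** *Let $S$ be a set of $n$ arcs in general position that cross pairwise at most $s$ times. Every face has size*

$$O\big(\beta(n)\,(n+\gamma(S)L^{c})\big),$$

*where $c$ depends only on $s$. For segments this is $O(n+\gamma(S)L^c)$.*

**Remark** Lemma 6 is a topological relative of the linear bound for a face in an arrangement of rays [1]. Its first $s$ crossings come from the argument of [10], and the roots force one more. The merging of runs follows the usual proofs of combination lemmas [10, 11].

## 5 Incremental construction of a single face

**Dominating a random sample**

We adapt the standard random construction of a dominating set [2]. Let $\Lambda=L^c$ and $h=\lceil k/\Lambda\rceil$. A dominating set of $S_k$ is obtained from $S_h$ by adding every $x_i$, $h<i\le k$, that crosses an arc of $S_k$ but no arc of $S_h$.

For $a\in S$, let $\delta_a$ be the fraction of the other $n-1$ arcs that cross $a$. Condition on $x_i=a$, where $h<i\le k$. The probability that $a$ crosses an arc of $S_k$ is at most $k\delta_a$. The probability that it crosses no arc of $S_h$ is at most $(1-\delta_a)^h\le\Lambda/(k\delta_a)$. Therefore

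$$\mathbb E\,\gamma(S_k)\le\frac k\Lambda+k\rho_k,\qquad
\rho_k=\frac1k+\frac1n\sum_{a:\,\delta_a>0}\min\Big\{k\delta_a,\ 1,\ \frac{\Lambda}{k\delta_a}\Big\}.$$

For $0<\delta\le1$, splitting the range of $k$ at $1/\delta$ and $\Lambda/\delta$ gives

$$\sum_{k\ge1}\frac1k\min\Big\{k\delta,\ 1,\ \frac{\Lambda}{k\delta}\Big\}\le1+(1+\ln\Lambda)+2 .$$

This bound does not depend on $\delta$, so $\sum_k\rho_k/k\le6+\ln\Lambda$.

A face $F$ contains $O(|F|+1)$ trapezoids. Applying Theorem 7 to $S_k$ and using (1), we get

$$f_k=O\big(\beta(n)(k+\Lambda\,\mathbb E\,\gamma(S_k))\big)=O\big(\beta(n)\,k\,(1+\Lambda\rho_k)\big).$$

Setting $\varepsilon_k=\Lambda\rho_k$ proves our main estimate.

**Theorem 8.** *There is a constant $C'=C'(s)$ with the following property. For every set $S$ and point $o$ as in Section 2, there are numbers $\varepsilon_k\ge0$ such that*

$$f_k\le C'\beta(n)\,k\,(1+\varepsilon_k)\quad(1\le k\le n),\qquad \sum_{k=1}^n\frac{\varepsilon_k}{k}=O(L^{c+1}).$$

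*In particular, $\sum_k f_k/k^2=O(\beta(n)\log n)$.*

**Remark** Give stage $k$ the weight $1/k$. Each doubling of the sample then has constant weight, and the whole run has weight about $\ln n$. For segments, the stages with $f_k>4C'k$ have total weight only $(\log^*n)^{O(1)}$.

**Bounding the work**

Let $\ell(\sigma)$ be the number of arcs of $S$ that meet the interior of a trapezoid $\sigma$. The *work* is

$$W=\sum_{\sigma\in H(S_0)\cup\dots\cup H(S_n)}\big(1+\ell(\sigma)\big),$$

where $H(S_0)$ consists of the whole plane. The accounting below follows Clarkson, Mehlhorn and Seidel [7]. We include it because membership in a face is not a local condition.

Each trapezoid has a defining set $d(\sigma)$ of at most four arcs: its floor, its ceiling, and at most one more for each wall. Deleting arcs only enlarges the face of $o$. So if $\sigma\in H(R)$ and $d(\sigma)\subseteq R'\subseteq R$, then $\sigma\in H(R')$.

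A trapezoid of $H(S_k)$ can thus be new at stage $k$ only if $x_k\in d(\sigma)$. By backward analysis, the expected number of new trapezoids is $g_k\le4f_k/k$.

Let $e_k$ be the expected number of trapezoids of $H(S_k)$ crossed by $x_{k+1}$. All of them disappear at the next stage, so

$$e_k\le f_k-f_{k+1}+g_{k+1}.$$

Given the set $S_k$ and the arc $x_{k+1}$, each of these trapezoids is new at stage $k$ with probability at most $4/k$. By symmetry among the $n-k$ uninserted arcs, the trapezoids new at stage $k$ have expected total conflict size at most $4(n-k)e_k/k$. Hence

$$\mathbb E\,W\le n+1+\sum_{k=1}^n g_k+4n\sum_{k=1}^{n-1}\frac{f_k-f_{k+1}+g_{k+1}}{k}.$$

Summation by parts gives $\sum_{k<n}(f_k-f_{k+1})/k\le f_1=4$. It follows that $\mathbb E\,W=O(n\sum_kf_k/k^2)$. The Appendix implements the procedure in time $O(W+n\log n)$, so Theorem 8 yields the following.

**Theorem 9.** *On a real RAM, the procedure of Figure 1 computes the face containing a given point among $n$ segments in general position in $O(n\log n)$ expected time.*

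*For $x$-monotone arcs in general position that cross pairwise at most $s=O(1)$ times, it takes $O(\lambda_{s+1}(n)\log n)$ expected time, provided that an arc can be intersected with another arc or with a vertical line in constant time.*

## 6 Are the bounds tight

The time bound for segments is optimal in the algebraic computation tree model. The face above $n$ long segments tangent to a parabola lists them in sorted order.

The sum of squares in Theorem 4 is also tight among arrangements with at most $m\le n^2/4$ crossings. One long segment below a row of short ones gives $\Omega(n^2)$. A grid of $\lfloor2m/n\rfloor$ by $\lfloor n/2\rfloor$ segments gives $\Omega(mn)$ when $m\ge n$.

Finally, the exceptional stages in Theorem 8 are unavoidable, and they can occur anywhere in the run. Given $k\le n$, which we may assume is large, take $k$ segments with $\Omega(k\alpha(k))$ crossings on their lower envelope [17]. Replace each by a bundle of $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ disjoint, very close copies, so that there are $n$ segments in general position. Place $o$ below all of them.

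Each bundle contains at least a $1/(2k)$ fraction of the input, so $S_k$ meets any two given bundles with probability bounded below by a positive constant. If the two original segments cross on the envelope, then their lowest sampled copies cross on the envelope of $S_k$. That crossing is a vertex of the face of $o$.

**Lemma 10.** *For all $1\le k\le n$ there is an input of $n$ segments with $f_k=\Omega(k\alpha(k))$.*

Thus Theorem 9 cannot be obtained by substituting the worst case of each $f_k$ separately. We do not know whether $O(n\log n)$ can be achieved deterministically for segments, or whether the bound for $s\ge2$ is optimal.

## Appendix

We implement Figure 1 in time $O(W+n\log n)$, following [6]. Each trapezoid of the current face is linked to its $O(1)$ neighbours across walls, and the one containing $o$ is flagged. The conflict graph joins each trapezoid to the uninserted arcs that cross it.

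**Splitting and merging**

To insert an arc $a$, read the trapezoids it crosses from the conflict graph. Call the components of $a$ inside the current face *strands*. Drawing walls at the ends of the strands cuts each crossed trapezoid into $O(1)$ parts. Since $a$ is $x$-monotone, each part is either missed by $a$ or traversed from wall to wall by one strand. The strands are assembled by following links.

Process the strands one at a time, skipping any that lie in a region already discarded. Split the parts along the strand, and merge consecutive ones wherever a wall has been cut off from its vertex. Build the new conflict lists by scanning the old ones, removing duplicates by marking.

For the whole arc, the time and the size of everything created are $O(\sum(1+\ell(\sigma)))$, summed over the crossed trapezoids. A trapezoid is destroyed only once, so this is $O(W)$ over the whole run.

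**Detecting a split**

A strand divides the face exactly when both its ends touch the same component of the union of the strands inserted so far. We keep these components in a union–find structure, and every floor and ceiling stores an element that identifies its component.

A new element is needed only for a strand that touches nothing. Such a strand is a whole arc, so there are at most $n$ elements. Relabelling the smaller class at each union gives constant-time queries and $O(n\log n)$ total update time.

**Discarding**

When a strand divides the face, search its two sides through the links, alternating steps, until one search finishes. That search reveals which side contains $o$. Delete the other side together with its conflict lists. The time is proportional to the size of what is deleted, and is charged to its creation. The total running time is therefore $O(W+n\log n)$.
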